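# A short proof of a lower bound on compression of unknown alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Strings over large or unknown alphabets are often compressed through their *patterns*, which record only which positions hold equal symbols. Jevtić, Orlitsky, and Santhanam bounded the worst-case redundancy of patterns of length-$n$ *i.i.d.* strings from below by the logarithm of an explicit sum. Using Hayman's method, they showed that this logarithm grows as $(1.5\log_2 e)\,n^{1/3}$ and determined it to within $o(1)$. We give a short, self-contained proof of their full expansion. One substitution turns the sum into a Taylor coefficient of an elementary function, and dominated convergence evaluates the corresponding Cauchy integral. A few more lines show that the error is $\mathcal O(n^{-1/3})$.

## 1 Introduction

A compressor seldom knows the distribution of its data. If it knows only a collection $\mathcal P$ containing that distribution, it must spend some extra bits, and the least worst-case excess it can guarantee is the *redundancy* $\hat R(\mathcal P)$, studied by Shtarkov [1].

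For *i.i.d.* strings over a fixed finite alphabet, the redundancy is logarithmic in the blocklength $n$. It increases with the alphabet size [2, 3], and for infinite alphabets it is infinite [4].

One response [5, 6] is to convey separately the symbols that occur and the *pattern* in which they occur. The pattern numbers the symbols in order of first appearance, so that

$$\Psi(\text{mississippi})=12332332442 .$$

Orlitsky, Santhanam, and Zhang [6] proved that the redundancy $\hat R(\mathcal I^n_\Psi)$ of patterns of *i.i.d.* strings is $\mathcal O(\sqrt n)$, whatever the alphabet. It is now known to be $n^{1/3}$ up to logarithmic factors [7, 8]. For average-case results, see [7, 9].

This paper concerns the lower bound of Jevtić, Orlitsky, and Santhanam [10]. They showed that $\hat R(\mathcal I^n_\Psi)$ is at least an explicit quantity $\hat R^-(\mathcal I^n_\Psi)$, defined in Section 2. Their main theorem states that as $n\to\infty$,

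$$\hat R^-(\mathcal I^n_\Psi)=\left(\frac32\log e\right)n^{\frac13}-\frac13\log n-\frac23\log e-\frac12\log3+o(1), \tag{1}$$

where, here and below, logarithms are binary. An equivalent formula was later recorded, without proof, by Kotesovec [11].

The only earlier proof of (1) that we know is the one in [10]. It applies Hayman's theorem [12] to a generating function $G(z)$. Verifying the hypotheses takes six lemmas and two theorems, which treat three ranges of angles separately. The saddle point is then located through the singular expansion of the tree function, the inverse of $z=ue^{-u}$.

In Theorem 3 we prove (1) by passing to the variable $u$ before making any estimate. This replaces $G(z)$ by $e^{u/(1-u)}$ and introduces a factor $e^{nu}$. On the circle of integration, $e^{nu}$ already decays like a Gaussian of the right width, so the triangle inequality is enough to control $e^{u/(1-u)}$. Consequently, the circle need not be split, and neither Hayman's theorem nor the singular expansion is needed. Beyond elementary calculus, we use only Cauchy's coefficient formula, Stirling's formula, and dominated convergence.

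The ingredients are classical. Sections 2 and 3 rederive the setup of [10]. The substitution is Lagrange's inversion, a standard tool for series involving the tree function, such as those in [13, 3]. Integrals in the variable $u$, on circles at distance of order $n^{-1/3}$ from $1$, were used for random graphs by Flajolet, Knuth, and Pittel [14] and by Janson, Knuth, Łuczak, and Pittel [15]. Rescaling and applying dominated convergence is a familiar form of Laplace's method. Our contribution is to observe that, applied in this order, these tools remove the estimates that occupy most of [10].

## 2 Patterns and the lower bound

We begin by defining the two quantities in question.

The *pattern* $\Psi(\overline x)$ of a string $\overline x=x_1\ldots x_n$ is obtained by writing $j$ in place of the $j$th distinct symbol to appear. Grouping the positions that hold equal symbols identifies the set $\Psi^n$ of length-$n$ patterns with the set of partitions of $\{1,\ldots,n\}$.

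Let $\mathcal I^n$ consist of all *i.i.d.* distributions on length-$n$ strings, over arbitrary alphabets. For $p\in\mathcal I^n$, write $p(\overline\psi)$ for the probability that a string drawn from $p$ has pattern $\overline\psi$. The *pattern redundancy* is

$$\hat R(\mathcal I^n_\Psi)\stackrel{\text{def}}{=}\inf_q\ \sup_{p\in\mathcal I^n}\ \max_{\overline\psi\in\Psi^n}\ \log\frac{p(\overline\psi)}{q(\overline\psi)},$$

where $q$ ranges over the distributions on $\Psi^n$.

If $\overline\psi\in\Psi^n$ has $\varphi_\mu$ symbols that occur exactly $\mu$ times, for each $\mu$, let

$$\ell(\overline\psi)\stackrel{\text{def}}{=}\prod_{\mu=1}^n\left(\frac\mu n\right)^{\mu\varphi_\mu},$$

and put

$$g(n)\stackrel{\text{def}}{=}\sum_{\overline\psi\in\Psi^n}\ell(\overline\psi),\qquad \hat R^-(\mathcal I^n_\Psi)\stackrel{\text{def}}{=}\log g(n).$$

Under its own empirical distribution, a string with pattern $\overline\psi$ has probability $\ell(\overline\psi)$. Hence $\sup_p p(\overline\psi)\ge\ell(\overline\psi)$. Since $q$ and $\ell/g(n)$ both sum to one, some pattern has $q(\overline\psi)\le\ell(\overline\psi)/g(n)$. Therefore

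$$\hat R(\mathcal I^n_\Psi)\ge\hat R^-(\mathcal I^n_\Psi). \tag{2}$$

## 3 The generating function

Next we write $g(n)$ as a coefficient of a power series. In this section and the next all series are formal, and $[z^n]F(z)$ denotes the coefficient of $z^n$ in $F$.

When $\sum_\mu\mu\varphi_\mu=n$, exactly $n!/\prod_\mu\big((\mu!)^{\varphi_\mu}\varphi_\mu!\big)$ partitions of $\{1,\ldots,n\}$ have $\varphi_\mu$ blocks of size $\mu$ for every $\mu$. Thus

$$\frac{n^n}{n!}\,g(n)=\sum_{\substack{\varphi_1,\ldots,\varphi_n\ge0\\ \sum\mu\varphi_\mu=n}}\ \prod_{\mu=1}^n\frac1{\varphi_\mu!}\left(\frac{\mu^\mu}{\mu!}\right)^{\varphi_\mu}=[z^n]\prod_{\mu\ge1}\exp\left(\frac{\mu^\mu z^\mu}{\mu!}\right)=[z^n]\,G(z), \tag{3}$$

where

$$G(z)\stackrel{\text{def}}{=}e^{B(z)}\qquad\text{and}\qquad B(z)\stackrel{\text{def}}{=}\sum_{k\ge1}\frac{k^kz^k}{k!}.$$

## 4 Lagrange's inversion

The case of Lagrange's formula that we need can be checked directly.

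**Lemma 1. [Lagrange]** For every formal power series $F$ and every integer $n\ge0$,

$$[z^n]\,F(z)=[u^n]\,(1-u)\,e^{nu}\,F(ue^{-u}).$$

**Proof** Terms of $F$ of degree above $n$ affect neither side, so by linearity we may take $F(z)=z^{n-m}$ with $0\le m\le n$. The right side is then $[u^m](1-u)e^{mu}$. This equals $1$ for $m=0$, and $\frac{m^m}{m!}-\frac{m^{m-1}}{(m-1)!}=0$ for $m\ge1$, as does the left side. □

Applying the lemma twice expresses $g(n)$ through elementary functions.

**Lemma 2.** For every $n\ge1$,

$$g(n)=\frac{n!}{n^n}\,[u^n]\,(1-u)\exp\left(nu+\frac u{1-u}\right).$$

**Proof** Since $(ue^{-u})^k$ begins with $u^k$, we can solve, one coefficient at a time, for a series $F$ satisfying $F(ue^{-u})=u/(1-u)$. By Lemma 1,

$$[z^k]\,F(z)=[u^k]\,ue^{ku},$$

which is $0$ for $k=0$ and $k^k/k!$ for $k\ge1$. Hence $F=B$, and so $G(ue^{-u})=e^{u/(1-u)}$. Now apply Lemma 1 to $G$ in (3). □

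## 5 Evaluation of the coefficient

We can now prove the main theorem of [10].

**Theorem 3.** As $n\to\infty$,

$$\hat R^-(\mathcal I^n_\Psi)=\left(\frac32\log e\right)n^{\frac13}-\frac13\log n-\frac23\log e-\frac12\log3+o(1).$$

**Proof** Let $\epsilon=n^{-1/3}$. The function in Lemma 2 is analytic for $|u|<1$. Cauchy's formula on the circle $u=e^{-s}$, where $s=\epsilon+i\theta$ and $|\theta|\le\pi$, gives

$$g(n)=\frac{n!\,e^n}{2\pi n^n}\int_{-\pi}^{\pi}(1-e^{-s})\,e^{h(s)}\,d\theta,\qquad h(s)\stackrel{\text{def}}{=}\frac1{e^s-1}+n\,(e^{-s}-1+s).$$

Substitute $\theta=t/\sqrt n$, so that $s=\epsilon w$ with $w=1+it\sqrt\epsilon$. Then

$$g(n)=\frac{n!\,e^n}{n^n\sqrt{2\pi n}}\cdot\epsilon\,e^{h(\epsilon)}\cdot\frac1{\sqrt{2\pi}}\int_{-\pi\sqrt n}^{\pi\sqrt n}f_n(t)\,dt,\qquad f_n(t)\stackrel{\text{def}}{=}\frac{1-e^{-s}}{\epsilon}\,e^{h(s)-h(\epsilon)}. \tag{4}$$

We find the pointwise limit of $f_n$, and then an integrable bound.

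*The limit.* Recall that $n\epsilon^3=1$. Uniformly for $|w|\le2$, expanding at $s=0$ gives

$$\begin{aligned}
h(s)&=\frac1s-\frac12+n\left(\frac{s^2}2-\frac{s^3}6\right)+\mathcal O\big(|s|+n|s|^4\big)\\
&=\frac1\epsilon\left(\frac1w+\frac{w^2}2\right)-\frac12-\frac{w^3}6+\mathcal O(\epsilon)\\
&=\frac3{2\epsilon}-t^2\left(\frac12+\frac1w\right)-\frac12-\frac{w^3}6+\mathcal O(\epsilon).
\end{aligned} \tag{5}$$

The last step uses the identities $\frac1w+\frac{w^2}2=\frac32+(w-1)^2\left(\frac12+\frac1w\right)$ and $(w-1)^2=-\epsilon t^2$. Taking $t=0$,

$$h(\epsilon)=\frac3{2\epsilon}-\frac23+\mathcal O(\epsilon). \tag{6}$$

For fixed $t$ we have $w\to1$ and $(1-e^{-s})/\epsilon=w+\mathcal O(\epsilon)\to1$. So by (5) and (6),

$$f_n(t)\to e^{-3t^2/2}.$$

*The bound.* Since $|e^s-1|\ge e^\epsilon-1$, the real part of $1/(e^s-1)$ is at most $1/(e^\epsilon-1)$. Also, $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$. Hence on the whole circle,

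$$\operatorname{Re}h(s)-h(\epsilon)\le-ne^{-\epsilon}(1-\cos\theta)\le-\frac{2t^2}{e\pi^2}\le-\frac{t^2}{14}.$$

Moreover, $|1-e^{-s}|\le|s|\le\epsilon(1+|t|)$, because $\operatorname{Re}s>0$ and $\epsilon\le1$. Thus for all $n\ge1$ and $|t|\le\pi\sqrt n$,

$$|f_n(t)|\le(1+|t|)\,e^{-t^2/14}. \tag{7}$$

By dominated convergence, the last of the three factors in (4) tends to $\frac1{\sqrt{2\pi}}\int_{-\infty}^{\infty}e^{-3t^2/2}\,dt=\frac1{\sqrt3}$. The first tends to $1$ by Stirling's formula, and the middle one is given by (6). Therefore

$$g(n)=\frac{1+o(1)}{\sqrt3\;n^{1/3}}\,\exp\left(\frac32n^{\frac13}-\frac23\right),$$

and we conclude by taking logarithms. □

Together with (2), this gives the lower bound on redundancy.

**Corollary 4.** As $n\to\infty$,

$$\hat R(\mathcal I^n_\Psi)\ge\left(\frac32\log e\right)n^{\frac13}-\frac13\log n-\frac23\log e-\frac12\log3+o(1).\qquad\square$$

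The results of [10] are now proved. The same formulas also give a rate of convergence, which Hayman's theorem does not provide.

**Corollary 5.** In Theorem 3 and Corollary 4, $o(1)$ can be replaced by $\mathcal O(n^{-1/3})$.

**Proof** For $|t|\le\epsilon^{-1/6}$ we have $1\le|w|\le2$, and expanding $1/w$ and $w^3$ in (5) gives

$$h(s)-h(\epsilon)=-\tfrac32t^2+i\sqrt\epsilon\left(t^3-\tfrac t2\right)+\mathcal O\big(\epsilon(1+t^4)\big).$$

The last two terms are bounded in this range. Exponentiating and multiplying by $(1-e^{-s})/\epsilon=w+\mathcal O(\epsilon)$,

$$f_n(t)=e^{-3t^2/2}\left(1+i\sqrt\epsilon\left(t^3+\tfrac t2\right)+\mathcal O\big(\epsilon(1+t^6)\big)\right).$$

The term in $\sqrt\epsilon$ is odd in $t$ and integrates to zero. The range $|t|>\epsilon^{-1/6}$ contributes $\mathcal O(\epsilon)$ to the integral of $e^{-3t^2/2}$ and, by (7), to that of $f_n$. So the last factor in (4) is $\frac1{\sqrt3}+\mathcal O(\epsilon)$. The first factor is $1+\mathcal O(1/n)$, and the error in (6) is $\mathcal O(\epsilon)$. □
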